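# How accurate must a value function be when the Bellman equation is checked only at observed states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SLSTD method of Imaizumi (2015) estimates a discrete Markov decision model (DMD) while evaluating the Bellman equation only at states that appear in the data. We determine the statistical price of this restriction. Suppose that there are $n$ agents, $q$ states and $T\ge3$ periods, that transitions are known, and that approximate values and choice probabilities are accurate to $\eta\le n^{-1/(2T)}$. The minimax rate for the structural parameter is
$$n^{-1/2}+\max_{m\ge2}\ \eta^m\min\{1,\ q^{1-1/m}/n\}.$$
The customary requirement $\eta=o(n^{-1/4})$ for efficiency is therefore sharp only once $q$ reaches order $n^2$. When $q$ is of order $n$ and $T\ge5$, the threshold is $n^{-1/16}$. The rate is attained by combining the Bellman residuals of agents whose paths meet. The lower bound holds with two actions and every discount factor in $(0,1]$. If transitions are accessible only through expected approximate values, as in the SLSTD, the threshold exponent returns to $1/4$ whenever $q\gtrsim n$.

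## 1 Introduction

Discrete Markov decision models, or dynamic discrete choice models, infer preferences from the choices of forward-looking agents (Rust, 1987). Their likelihood involves the solution of a Bellman equation with one unknown for each state. Realistic models often have more states than the sample has observations, so the solution must be approximated.

Interpolation methods such as that of Keane and Wolpin (1994) impose the equation on a subset of states. The statistical least square temporal difference method (SLSTD) of Imaizumi (2015) lets the data choose this subset: it evaluates the equation only along the agents' observed paths. Its theory allows the number of states to grow at least in proportion to the sample size. It requires an approximation error of order $n^{-1/4}$, and it assumes that this error has no first-order effect on the score.

The purpose of this paper is to find what is achievable by any method that confines itself to the observed states. Such a method sees the residuals of its approximation along the sample paths and can use them to correct its estimate. It never sees the residuals elsewhere, although they affect every choice. How accurate must the approximation be for the loss to be negligible?

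We obtain three results.

1. We construct an estimator that equals the efficient estimator of the fully solved model up to $O_P(\rho)+o_P(n^{-1/2})$, where
$$\rho:=\max_{m\ge2}\eta^m\omega_m,\qquad \omega_m:=\min\{1,\ q^{1-1/m}/n\}.\tag{1}$$
Beyond what the SLSTD computes, it needs one number for each observed state: the probability that an agent following the approximate policy visits it.
2. Every term of (1) with $m\le T-1$ is unavoidable, even when the whole transition law is known.
3. Without visit probabilities, a one-line correction of the score leaves an error of order $\eta^2$. The exponent of this bound cannot be improved when $q\gtrsim n$.

The bias of order $\eta^m$ can be estimated from $m$ agents whose paths are linked by shared states. In general it cannot be estimated from fewer. This is the origin of (1).

Section 2 gives the model and reviews existing methods. Section 3 constructs the estimator, and Section 4 compares accuracy requirements. Section 5 states the theorems and Section 6 concludes. All proofs are in the Appendix.

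## 2 Model and existing methods

### 2.1 Model

The state space $\mathcal S$ is a disjoint union of sets $\mathcal S_1,\dots,\mathcal S_T$, one for each period. All states are reachable, and $|\mathcal S|\le q$. The action set $\mathcal A$ is finite with $|\mathcal A|\ge2$, and the discount factor is $\beta\in(0,1]$. Rewards are $u(s,a;\theta)$ for $\theta\in\Theta=[-2,2]^d$, and the true value $\theta_0$ lies in $[-1,1]^d$. The initial distribution and the transition law $p$ do not depend on $\theta$.

Write $(pV)(s,a)=\sum_{s'}p(s'|s,a)V(s')$, with $pV=0$ in period $T$. Under centered type-I extreme value shocks, the value function and choice probabilities solve
$$\log P_\theta(a|s)=u(s,a;\theta)+\beta(pV_\theta)(s,a)-V_\theta(s),\qquad \sum_aP_\theta(a|s)=1.\tag{2}$$
A path $x=(s_1,a_1,\dots,s_T,a_T)$ has law $\nu_\theta$. We observe independent paths $X_1,\dots,X_n$ from $\nu_0:=\nu_{\theta_0}$. The score, its average and the information are
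$$\dot\ell(x)=\sum_t\nabla_\theta\log P_{\theta_0}(a_t|s_t),\qquad S_n=\frac1n\sum_i\dot\ell(X_i),\qquad \mathcal I=E[\dot\ell\dot\ell^{\top}].$$

A *pilot* is a family $(\tilde V_\theta,\tilde P_\theta)_{\theta\in\Theta}$ of approximate values and choice probabilities. We treat it as fixed, which covers a pilot fitted on independent agents. Its Bellman residual is
$$\delta_\theta(s,a)=u(s,a;\theta)+\beta(p\tilde V_\theta)(s,a)-\tilde V_\theta(s)-\log\tilde P_\theta(a|s).$$
Let $\mu_\theta(s)$ be the probability that an agent following $\tilde P_\theta$ visits $s$.

**Remark.** In the SLSTD, $\tilde V_\theta$ is a combination of basis functions and $\tilde P_\theta$ is the logit rule for $u+\beta p\tilde V_\theta$. One can instead approximate the choice-specific values directly. Then $\tilde P_\theta$ and $\mu_\theta$ can be computed without evaluating any reward.

### 2.2 Observed-State Estimators and Existing Methods

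A state is *observed* if it lies on some $X_i$. We distinguish two classes of estimators.

- A **local** estimator uses the data, the pilot, and the quantities $u(s,a;\theta)$ and $(p\tilde V_\theta)(s,a)$ for observed $s$ and all $a,\theta$. These are the ingredients of an SLSTD update.
- An **informed** estimator may also use the initial distribution and the whole of $p$.

Neither may evaluate a reward at an unobserved state.

Several methods address approximation error in a DMD. Deaner (2020) bounds its effect and obtains valid set estimates. Aguirregabiria and Mira (2002) remove its first-order effect by policy evaluation over the state space. Chernozhukov et al. (2022), Adusumilli and Eckardt (2019) and van der Laan, Bibaut and Kallus (2025) use orthogonal moments. They allow unknown transitions and need second-order remainders to be $o(n^{-1/2})$, which typically means first-stage errors of $o(n^{-1/4})$. Rawat and Rust (2026) survey the area.

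Correcting higher-order bias with U-statistics is due to Robins et al. (2008). It has been applied to policy evaluation (Shi et al., 2021) and to a binary dynamic choice example (*Higher-Order Deep Debiasing*, 2026). Indexing a minimax problem by the accuracy of a pilot follows Balakrishnan, Kennedy and Wasserman (2023).

The closest minimax work is that of Zeng et al. (2024) on static treatment effects with $q$ covariate values. For a weighted effect with known covariate distribution, their second-order estimator has the error $\sqrt q/n$ that appears in $\omega_2$. The collision threshold $q^{1-1/m}$ is known from Rényi entropy estimation (Acharya et al., 2017). To our knowledge, no earlier work gives the rate (1) or any minimax rate for observed-state estimation of a DMD.

The dynamic problem adds a difficulty to each bound. For the upper bound, the sampling probabilities of states depend on the unseen residuals. For the lower bound, every choice carries information about branches that the agent did not take.

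## 3 Proposed Method

The method consists of (i) an exact representation of the bias of an approximate score, (ii) an estimate of each order of that bias, and (iii) Newton steps on the corrected score.

In (i) and (ii) we fix $\theta$ and drop it from the notation. Let $\eta$ bound the error of the pilot, as made precise in Assumption 1. We suppose that $\eta\le n^{-\alpha}$ for a fixed $\alpha\in(0,1/3]$, and put $M=\lceil1/\alpha\rceil$. If $\eta<n^{-1/3}$, the method uses $n^{-1/3}$ in its place.

### 3.1 Method Outline

**(i) Representation of the bias.** Take forward differences of $\log\tilde P_\theta(a|s)$ in each coordinate of $\theta$, with step $\sqrt\eta$, and divide by the step. Center the result under $\tilde P(\cdot|s)$ and call it $z(s,a)\in\mathbb R^d$. Put
$$Z(x)=\sum_tz(s_t,a_t),\qquad D_t(x)=\sum_{j\ge t}\beta^{j-t}\delta(s_j,a_j).$$
Residual sums like $D_t$ are familiar from temporal difference learning (Sutton, 1988) and path consistency learning (Nachum et al., 2017).

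For a function $f$ on $\mathcal S\times\mathcal A$, define
$$P^f(a|s)=\frac{\tilde P(a|s)e^{f(s,a)}}{\sum_{a'}\tilde P(a'|s)e^{f(s,a')}},\qquad \bar P^f=\int_0^1P^{rf}\,dr,$$
$$\bar z^f(s,a)=\int_0^1P^{rf}(a|s)\Big\{z(s,a)-\sum_{a'}P^{rf}(a'|s)z(s,a')\Big\}dr,$$
$$G_t(x;f)=\frac{D_t(x)}{P^f(a_t|s_t)}\prod_{j>t}\frac{\bar P^f(a_j|s_j)}{P^f(a_j|s_j)}.$$
For $s\in\mathcal S_t$ and a threshold $\tau\ge0$, let
$$K_\tau(s,a,x;f)=\frac{1\{s_t=s,\ a_t=a,\ \mu(s)\ge\tau\}}{\mu(s)}\;G_t(x;f)\prod_{j<t}\frac{\tilde P(a_j|s_j)}{P^f(a_j|s_j)},$$
$$H(x;f)=\sum_t\bar z^f(s_t,a_t)\,G_t(x;f).$$
Appendix B shows that the pilot error $f^*=\log(P/\tilde P)+V-\tilde V$ satisfies
$$f^*(s,a)=\int K_0(s,a,x;f^*)\,\nu_\theta(dx),\qquad \int Z\,d\nu_\theta=\int H(x;f^*)\,\nu_\theta(dx).\tag{3}$$
Each integral is over one path and is linear in the residuals on that path. Expanding (3) therefore expresses the bias of order $\eta^m$ as an integral over exactly $m$ paths.

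**(ii) Estimation of each order.** For order $m$, set $\tau=q^{-1/m}/n$. Split the sample into $m$ nearly equal folds, with empirical distributions $\hat\nu_1,\dots,\hat\nu_m$. Let $\partial^k$ denote the $k$th derivative in $f$. For nonempty $J\subset\{1,\dots,m\}$, define recursively
$$f_J(s,a)=\sum_{i\in J}\ \sum_{\{J_1,\dots,J_k\}}\int\partial^kK_\tau(s,a,x;0)[f_{J_1},\dots,f_{J_k}]\,\hat\nu_i(dx).\tag{4}$$
The inner sum is over partitions of $J\setminus\{i\}$, with $k=0$ when that set is empty. With the same convention for $J=\{1,\dots,m\}$, put
$$\hat U_m=\frac1{m!}\sum_{i=1}^m\ \sum_{\{J_1,\dots,J_k\}}\int\partial^kH(x;0)[f_{J_1},\dots,f_{J_k}]\,\hat\nu_i(dx).\tag{5}$$
The corrected score is
$$\hat\Psi(\theta)=\frac1n\sum_iZ(X_i)-\sum_{m\le M:\ q^{1-1/m}\le n}\hat U_m.$$
Keeping only $m=1$ gives the *first-order version*
$$\hat\Psi_1(\theta)=\frac1n\sum_{i}\sum_tz(s_{i,t},a_{i,t})\{1-D_t(X_i)\}.\tag{6}$$
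It does not involve $\mu$, so it is local.

**(iii) Parameter estimation.** We take Newton steps with $\hat{\mathcal I}(\theta)=n^{-1}\sum_iZ(X_i)Z(X_i)^\top$. The iterates are rounded, following Le Cam's device (van der Vaart, 2000, Section 5.7), so the pilot need not be continuous in $\theta$.

### 3.2 Implementation and Discussion

> **Algorithm 1.**
> 1. Let $\theta^{(0)}$ minimize $\sum_{i,t,a}\big(1\{a_{i,t}=a\}-\tilde P_\theta(a|s_{i,t})\big)^2$ over $\eta\mathbb Z^d\cap[-1,1]^d$.
> 2. For $j=0,\dots,M$, put $r_j=\eta^{1+j/2}+n^{-1/2}+\rho$. Round $\theta^{(j)}$ to a nearest point $\theta\in r_j\mathbb Z^d$, and set $\theta^{(j+1)}=\theta+\hat{\mathcal I}(\theta)^{-1}\hat\Psi(\theta)$.
> 3. Return $\hat\theta=\theta^{(M+1)}$, or $0$ if some step is undefined.

The first-order version uses $\hat\Psi_1$ and $\eta^2$ in place of $\hat\Psi$ and $\rho$. Any estimator with error $O_P(\eta)$ can replace step 1.

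Each $f_J$ vanishes outside the observed states, and the integrands depend on it only at the states of $x$. Given $\delta$, $\tilde P$, $z$ and $\mu$ at the observed states, one evaluation of $\hat\Psi$ thus takes $O(n)$ operations and table lookups, whatever $q$ is.

If the state records the agent's history, $\mu(s)$ is a product along the observed path. In general, computing it may take a forward pass through the transition law. Our results concern which Bellman equations must be evaluated, and they do not remove the cost of that pass.

## 4 Comparison of Accuracy Requirements

The comparisons in this section are analytical. We report no simulations.

### 4.1 The Uncorrected Likelihood

Consider two periods and one initial state. Action 1 pays $\theta$ and leads to a state of value $\gamma$. Action 0 pays nothing and leads to a state of value $-\gamma$. With period indicators as basis functions, the SLSTD has accuracy $O(\gamma)$, but it assigns the same value to both successors.

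The fitted log odds are then $\theta$, while the true log odds are $\theta_0+2\beta\gamma$. The likelihood estimator converges to $\theta_0+2\beta\gamma$. Hence Assumption 2-5 of Imaizumi (2015), which excludes a first-order effect, is a real restriction. Without it, the uncorrected estimator needs $\eta=O(n^{-1/2})$ to be $\sqrt n$-consistent.

### 4.2 The Corrected Estimators

Let $q\asymp n^b$ and $\eta=n^{-\alpha}$ with $\alpha>0$. By (1), $\rho=O(n^{-1/2})$ exactly when $\alpha$ is at least
$$\alpha^*(b)=\sup_{m\ge2}\frac1m\min\Big\{\frac12,\ b\Big(1-\frac1m\Big)-\frac12\Big\}.$$
For $\alpha>\alpha^*(b)$, Algorithm 1 is efficient. For $\alpha<\alpha^*(b)$, no informed estimator is uniformly $\sqrt n$-consistent, provided that $T$ exceeds the maximizing $m$. Table 1 lists $\alpha^*$. It has infinitely many linear pieces, which accumulate at $b=1/2$.

At $q\asymp n$, the orders $m=2,3,4,5$ require exponents $0,\ 1/18,\ 1/16,\ 3/50$, so the fourth order binds. The thresholds in this regime are $n^{-1/2}$ without correction, $n^{-1/4}$ for local estimators, and $n^{-1/16}$ for informed estimators.

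## 5 Theory

Throughout, $T$, $|\mathcal A|$, $d$, $\beta$, $\alpha$ and the bound $B$ below are fixed. Constants $c$ and $C$ may depend on them, but not on $n$, $q$ or $\eta$.

### 5.1 Property of $\hat\Psi(\theta)$

**Assumption 1.** For all $s$, $a$ and $\theta$:

1. $u$ is twice continuously differentiable in $\theta$, and $u$ and these derivatives are bounded by $B$.
2. $|\tilde V_\theta(s)-V_\theta(s)|\le\eta$ and $|\log\tilde P_\theta(a|s)-\log P_\theta(a|s)|\le\eta$.

We assume no smoothness in $s$ and no lower bound on visit probabilities.

**Lemma 1.** *Let Assumption 1 hold with $n^{-1/3}\le\eta\le n^{-\alpha}$, and fix $C_0$. For large $n$ and every nonrandom $\theta$ with $\|\theta-\theta_0\|\le C_0\eta$,*
$$\big\|\hat\Psi(\theta)-S_n+\mathcal I(\theta-\theta_0)\big\|_{L^2}\le C\big\{\sqrt\eta\,(n^{-1/2}+\|\theta-\theta_0\|)+\rho\big\},$$
*where $C$ also depends on $C_0$. The same holds for $\hat\Psi_1$ with $\eta^2$ in place of $\rho$.*

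The proof is in Appendix B.

### 5.2 Asymptotic properties of the estimation

**Assumption 2.** For all $\theta\in\Theta$,
$$E\sum_t\|P_\theta(\cdot|s_t)-P_{\theta_0}(\cdot|s_t)\|^2\ge\|\theta-\theta_0\|^2/B.$$

This is an identification condition. Letting $\theta\to\theta_0$ shows that the eigenvalues of $\mathcal I$ are at least $1/B$. Let $\mathcal M(q,\eta)$ be the set of models, pilots and true parameters that have at most $q$ states and satisfy both assumptions.

**Theorem 1.** *Uniformly over $q$, over $\eta\le n^{-\alpha}$ and over $\mathcal M(q,\eta)$,*
$$\hat\theta-\theta_0=\mathcal I^{-1}S_n+O_P(\rho)+o_P(n^{-1/2}).$$
*In particular, if $\rho=o(n^{-1/2})$, then $\sqrt n\,\mathcal I^{1/2}(\hat\theta-\theta_0)$ is asymptotically standard normal. The first-order version satisfies the same statements with $\eta^2$ in place of $\rho$.*

The proof is in Appendix C.

### 5.3 Lower bounds

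Here $B$ is at least a constant depending on $|\mathcal A|$ and $d$. The bounds hold for all $n\ge1$, $q\ge T+d$ and $0<\eta\le1$.

**Theorem 2.** *Let $2\le m\le T-1$. There is $c>0$ such that every informed estimator $\check\theta$ satisfies*
$$\sup_{\mathcal M(q,\eta)}\Pr\big\{\|\check\theta-\theta_0\|\ge c\,(n^{-1/2}+\eta^m\omega_m)\big\}\ge1/3.$$

**Theorem 3.** *Let $T\ge3$. For every integer $k\ge2$ there is $c_k>0$ such that every local estimator $\check\theta$ satisfies*
$$\sup_{\mathcal M(q,\eta)}\Pr\big\{\|\check\theta-\theta_0\|\ge c_k\,(n^{-1/2}+\eta^2\omega_k)\big\}\ge1/3.$$

Both are proved in Appendix D. With Theorem 1, they determine the minimax rates in probability.

**Corollary.** *Let $T\ge3$ and $\eta\le n^{-1/(2T)}$.*

1. *The minimax rate of informed estimators is $n^{-1/2}+\rho$.*
2. *Fix $\epsilon>0$. The minimax rate of local estimators is $n^{-1/2}+\eta^2$ if $q\ge n^{1+\epsilon}$, and is within a factor $O(n^\epsilon)$ of this if $q\gtrsim n$.*

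For part 1, the terms of (1) with $m\ge T$ are at most $n^{-1/2}$. For part 2, take $k$ large. When $\eta>n^{-1/(2T)}$, the theorems still apply, but we do not claim that the terms with $m\ge T$ are sharp.

## 6 Conclusion

Checking the Bellman equation only at observed states costs $\rho$ in the worst case. With visit probabilities and about as many states as agents, accuracy $o(n^{-1/16})$ gives full efficiency. Without them, the simple correction (6) has the best possible exponent for $q\gtrsim n$. The analysis is limited to logit shocks, a fixed horizon and uniformly accurate pilots, and our constants may grow quickly with $T$.

## Appendix A. Table

| Range of $b$ | Binding order $m$ | $\alpha^*(b)$ |
|---|---|---|
| $b\ge2$ | 2 | $1/4$ |
| $5/3\le b\le2$ | 2 | $(b-1)/4$ |
| $3/2\le b\le5/3$ | 3 | $1/6$ |
| $6/5\le b\le3/2$ | 3 | $(4b-3)/18$ |
| $10/11\le b\le6/5$ | 4 | $(3b-2)/16$ |
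| $b_m\le b\le b_{m-1}$ | $m\ge5$ | $b(m-1)/m^2-1/(2m)$ |
| $b\le1/2$ | none | $0$ |

*Table 1. Threshold exponent for $q\asymp n^b$, where $b_m=m(m+1)/\{2(m^2-m-1)\}$.*

## Appendix B. Proof of Lemma 1

By backward induction in (2), $\log P_\theta$ and its first two derivatives are bounded. Consequently
$$\tilde P\ge c,\qquad |\delta|\le3\eta,\qquad \|z\|\le C,\qquad \|Z-\dot\ell\|\le C\sqrt\eta.$$
Path probabilities under $\nu_0$, $\nu_\theta$ and the pilot have bounded ratios. In particular, $\nu_0$ and $\nu_\theta$ visit $s$ with probability at most $C\mu(s)$.

**Step 1: proof of (3).** Put $v=V-\tilde V$. By (2) and the definition of $f^*$,
$$P^{f^*}=P,\qquad f^*=\delta+\beta pv,\qquad v(s)=\log\sum_a\tilde P(a|s)e^{f^*(s,a)}.$$
Integrating the derivatives of $r\mapsto\log\sum_a\tilde Pe^{rf^*}$ and $r\mapsto\sum_aP^{rf^*}z$ over $[0,1]$ gives
$$v(s)=\sum_a\bar P^{f^*}(a|s)f^*(s,a),\qquad \sum_aP(a|s)z(s,a)=\sum_a\bar z^{f^*}(s,a)f^*(s,a).\tag{7}$$
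By the first identity, $f^*=\delta+\beta pv$ is the policy evaluation equation for reward $\delta$ and policy $\bar P^{f^*}$. Thus $f^*(s_t,a_t)$ is the conditional mean of $D_t$ when later actions follow $\bar P^{f^*}$. Changing measure,
$$E_{\nu_\theta}\big[1\{a_t=a\}G_t(x;f^*)\mid s_1,a_1,\dots,s_t\big]=f^*(s_t,a).\tag{8}$$
Also $E_{\nu_\theta}\big[1\{s_t=s\}\prod_{j<t}(\tilde P/P)(a_j|s_j)\big]=\mu(s)$. Together with (8), this gives the first equation in (3). The second follows from (8) and the second identity in (7).

**Step 2: expansion.** For complex $f$ with $\|f\|_\infty\le1/2$ and $r\in[0,1]$, we have $|e^{rf}-1|\le e^{1/2}-1<1$. So $K_0$ and $H$ are holomorphic on a neighborhood of this polydisc. On it, $\|H\|\le C\eta$ and $|K_0|\le C\eta\,1\{s_t=s\}/\mu(s)$.

It follows that $\Phi(f)=\int K_0(\cdot,\cdot,x;f)\,\nu_\theta(dx)$ satisfies $\|\Phi(f)\|_\infty\le C_1\eta$. By Cauchy's estimate, $\Phi$ is $4C_1\eta$-Lipschitz on $\{\|f\|_\infty\le1/4\}$.

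For complex $|\varepsilon|\le R:=1/(8C_1\eta)$, the map $\varepsilon\Phi$ sends this smaller set into itself with Lipschitz constant $1/2$. Its fixed point $f_\varepsilon$ is holomorphic in $\varepsilon$, being a uniform limit of iterates. The function
$$U(\varepsilon)=\varepsilon\int H(x;f_\varepsilon)\,\nu_\theta(dx)=\sum_{m\ge1}U_m\varepsilon^m$$
is bounded by $C$ on this disc, so $\|U_m\|\le CR^{-m}$.

For large $n$ we have $R\ge2$ and $\|f^*\|_\infty\le2\eta\le1/4$. Then (3) shows that $f^*$ is the fixed point at $\varepsilon=1$, and
$$\Big\|\int Z\,d\nu_\theta-\sum_{m\le M}U_m\Big\|\le C\eta^{M+1}\le C\eta/n,\qquad \|U_m\|\le C\eta^m\quad(m\le M).\tag{9}$$
Now differentiate $f_\varepsilon=\varepsilon\Phi(f_\varepsilon)$ and $U(\varepsilon)$ at zero, using the Leibniz and Faà di Bruno formulas. With $\tau=0$ and every $\hat\nu_i$ replaced by $\nu_\theta$, recursion (4) gives the $|J|$th derivative of $f_\varepsilon$, and (5) gives $U_m$.

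**Step 3: the kernels.** Formula (5) is linear in each $\hat\nu_i$. Hence, for a function $h_\tau$ of $m$ paths,
$$\hat U_m=\int h_\tau\,d\hat\nu_1\cdots d\hat\nu_m,\qquad U_m=\int h_0\,d\nu_\theta^{\otimes m}.$$
Both $K_\tau$ and $H$ depend only on the $T|\mathcal A|$ coordinates of $f$ at the states of $x$. Unwinding (4) therefore writes $h_\tau$ as a sum of boundedly many terms. Each term is indexed by a rooted tree on $\{1,\dots,m\}$ and a period for each edge. An edge $ij$ with period $t$ contributes the factor
$$1\{s_t(x_i)=s_t(x_j),\ \mu(s_t(x_i))\ge\tau\}\big/\mu(s_t(x_i)).$$
The remaining factor does not depend on $\tau$. By Cauchy's estimate at each vertex, it is at most $C\eta^m$.

Let $\kappa_\tau(x_i,x_j)$ be the sum of the displayed factor over $t$. Then
$$\|h_\tau\|\le C\eta^m\sum_{\text{trees}}\ \prod_{\text{edges}}\kappa_\tau,\qquad \|h_0-h_\tau\|\le C\eta^m\sum_{\text{trees}}\Big(\prod_{\text{edges}}\kappa_0-\prod_{\text{edges}}\kappa_\tau\Big).\tag{10}$$
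We have $\kappa_\tau\le T/\tau$ and $\kappa_\tau(x,x')\le\kappa_0(x,x)$. The bound on visit probabilities gives
$$\sup_x\int\kappa_0(x,x')\,\nu_0(dx')\le C,\qquad \int\kappa_0(x,x)\,\nu_0(dx)\le Cq,\qquad \iint(\kappa_0-\kappa_\tau)\,d\nu_0^{\otimes2}\le Cq\tau.\tag{11}$$
By the first bound in (11), integrating out a leaf of a tree costs a constant factor.

**Step 4: bias and variance.** The difference of products in (10) is at most a sum of products in which one edge carries $\kappa_0-\kappa_\tau$ and the others carry $\kappa_0$. Integrate out leaves until only that edge remains. This gives
$$\int\|h_0-h_\tau\|\,d\nu_0^{\otimes m}\le C\eta^mq\tau.$$
Likewise $\int\|h_0\|\,d\nu_0^{\otimes m}\le C\eta^m$. Since $d\nu_\theta/d\nu_0=1+O(\|\theta-\theta_0\|)$ uniformly,
$$\|E\hat U_m-U_m\|\le C\eta^m\big(q\tau+\|\theta-\theta_0\|\big).$$

For the variance, expand the square of a coordinate of $\hat U_m$. Two index tuples contribute a covariance only if they agree in $r\ge1$ folds. The fraction of pairs that agree in exactly $r$ folds is $O(n^{-r})$.

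By (10), such a covariance is at most $C\eta^{2m}$ times a sum of integrals over two trees glued at $r$ vertices. The glued multigraph is connected, with $2m-r$ vertices and $2m-2$ edges. It thus has $r-1$ edges outside a spanning tree.

If $r=1$, the integral is at most $C$. If $r\ge2$, bound $r-2$ of the extra edges by $T/\tau$. Bound the last by $\kappa_0(x,x)$, where $x$ is one of its endpoints, and integrate the spanning tree toward $x$. By (11) the result is at most $Cq\tau^{2-r}$.

Since $n\tau=q^{-1/m}$, the variance is at most
$$C\eta^{2m}\Big\{\frac1n+\sum_{r=2}^m\frac q{n^2}(n\tau)^{2-r}\Big\}\le C\eta^{2m}\Big\{\frac1n+\frac{q^{2-2/m}}{n^2}\Big\}.$$
For each $m$ retained in $\hat\Psi$ we have $q\tau=q^{1-1/m}/n=\omega_m$, where $\omega_1=1/n$. Hence
$$\|\hat U_m-U_m\|_{L^2}\le C\eta^m\big(n^{-1/2}+\|\theta-\theta_0\|+\omega_m\big).\tag{12}$$
For each omitted $m\le M$, we have $\omega_m=1$ and so $\|U_m\|\le C\rho$. In the first-order version, the omitted terms total $O(\eta^2)$.

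**Step 5: conclusion.** The centered average of $Z-\dot\ell$ has $L^2$ norm at most $C\sqrt{\eta/n}$. Moreover, $d\nu_\theta/d\nu_0=1+\dot\ell^\top(\theta-\theta_0)+O(\|\theta-\theta_0\|^2)$, so
$$\int Z\,d\nu_0-\int Z\,d\nu_\theta=-\mathcal I(\theta-\theta_0)+O(\sqrt\eta\,\|\theta-\theta_0\|).$$
Combining these facts with (9) and (12) proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Raising $\eta$ to $n^{-1/3}$ adds at most $n^{-2/3}$ to $\rho$ and to $\eta^2$. We may therefore assume $\eta\ge n^{-1/3}$.

Subtract from the criterion in step 1 its value at the true choice probabilities. One agent's contribution is then bounded, with mean
$$\Delta_\theta^2=E\sum_t\|\tilde P_\theta(\cdot|s_t)-P_{\theta_0}(\cdot|s_t)\|^2$$
and variance at most $C\Delta_\theta^2$. The grid has $O(n^{d/3})$ points. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, every sample average is within $\Delta_\theta^2/2+C\log n/n$ of its mean.

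Some grid point has $\Delta_\theta\le C\eta$, so $\Delta_{\theta^{(0)}}\le C\eta$ on this event. Assumptions 1 and 2 then give $\theta^{(0)}-\theta_0=O_P(r_0)$.

Suppose that $\theta^{(j)}-\theta_0=O_P(r_j)$, and note that $r_j\le3\eta$. With probability arbitrarily close to one, the rounded iterate $\theta$ lies in a nonrandom set of boundedly many points within $O(r_j)$ of $\theta_0$. Lemma 1 holds at each of these points. So does $\hat{\mathcal I}(\theta)=\mathcal I+O_P(\sqrt\eta)$. A union bound gives
$$\theta^{(j+1)}-\theta_0=\mathcal I^{-1}S_n+O_P(\sqrt\eta\,r_j+\rho)=O_P(r_{j+1}).$$
Since $r_M\le2n^{-1/2}+\rho$, the case $j=M$ is the stated expansion. Normality follows from Lindeberg's theorem, because $\dot\ell$ and $\mathcal I^{-1}$ are bounded. The proof for the first-order version is identical. ∎

## Appendix D. Proofs of Theorems 2 and 3

We use two fuzzy hypotheses (Tsybakov, 2009) and the duality between moment matching and approximation, as in Wu and Yang (2016). The main task is to build a decision tree whose value has a component of order $m$ that $m-1$ visitors cannot detect, either from rewards or from choices.

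### D.1 Blocks

A *neutral* state has reward $-\log|\mathcal A|$ for every action and moves to a neutral state. Its value is zero. A *block* is a finite tree built by three rules.

- An **urn** consists of $N$ states, entered with equal probabilities. Each has reward $\pm\gamma-\log|\mathcal A|$, with a sign that depends only on the state, and moves to a neutral state. The value of the urn is the mean of its $N$ numbers $\pm\gamma$.
- A **fork** is a state whose actions are split into nonempty groups $\mathcal A_+$ and $\mathcal A_-$. An action in $\mathcal A_\pm$ has reward $-\log(2|\mathcal A_\pm|)$ and leads to a block of value $g_\pm$. The fork has value $\log\{(e^{\beta g_+}+e^{\beta g_-})/2\}$, and its branch probabilities are proportional to $e^{\beta g_\pm}$.
- A **mixture** enters one of finitely many blocks with fixed probabilities. It is part of the preceding transition and takes no time.

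The *height* of a block is the largest number of forks on a path. Let $\xi=(\xi_l)$ be the vector of urn values. The value $g(\xi)$ of the block and the probability $\pi_l(\xi)$ of reaching urn $l$ are real-analytic functions that do not depend on $N$ or $\gamma$.

Let $\mathcal R=\mathbb R[y_1,\dots,y_m]/(y_1^2,\dots,y_m^2)$, and let $\mathcal R_0$ be the set of its elements with zero constant term. An analytic function can be evaluated at a vector with entries in $\mathcal R_0$ through its Taylor series at zero, which terminates at order $m$.

Call $Q\in\mathcal R_0$ *attainable at height $h$* if there are a block of height at most $h$ and a vector $\xi^*$ with entries in $\mathcal R_0$ such that:

- $g(\xi^*)=Q$;
- every $\pi_l(\xi^*)$ and every $\pi_l(\xi^*)\xi^*_l$ is affine in $y_1,\dots,y_m$.

**Lemma 2.** *For $1\le k\le m$, every element of $\mathcal R_0$ of degree at most $k$ is attainable at height $k-1$.*

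*Proof.* Mixtures show that the attainable set at a given height is convex. It is also preserved by permuting the $y_i$ and multiplying them by real numbers. It therefore suffices to attain a nonzero multiple of one monomial of each degree. For $k=1$, take one urn with $\xi^*=y_1$.

Let $k\ge2$ and $Y=y_1+\dots+y_k$. Then $Y^k=k!\,y_1\cdots y_k$ and $Y^{k+1}=0$. Define $c_1,\dots,c_k$ by the polynomial identity
$$\frac{\sigma^k}k+\sum_{j=1}^k\binom{k-1}{j-1}c_j\,\sigma^{k-j}=\frac{(\sigma-1)^{k-1}(\sigma+1)}k.\tag{13}$$
Thus $c_k=(-1)^{k-1}/k\ne0$. Put $Q=\sum_jc_jY^j$.

For $\sigma=\pm1$, let $v=Y/(1+\sigma Y)$, so that $Y=v/(1-\sigma v)$ and $v^{k+1}=0$. Then
$$Q+\log(1+\sigma Y)=\sum_jc_jv^j(1-\sigma v)^{-j}-\log(1-\sigma v).$$
The coefficient of $v^k$ is the left side of (13), which vanishes. So the expression equals $F_\sigma(v)$ for a polynomial $F_\sigma$ of degree at most $k-1$ with $F_\sigma(0)=0$.

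By induction, some block attains $F_\sigma(Y)/\beta$ at height $k-2$. Apply the substitution $y_i\mapsto y_i/(1+\sigma Y)$ to its vector $\xi^*$. This is an endomorphism of $\mathcal R$, because the images square to zero. The value of the block becomes $g_\sigma=F_\sigma(v)/\beta$, so $e^{\beta g_\sigma}=e^Q(1+\sigma Y)$.

Join the two blocks by a fork. Its value is $Q$ and its branch probabilities are $(1+\sigma Y)/2$. Substitution, followed by multiplication by the branch probability, acts on affine elements as
$$\lambda_0+\sum_i\lambda_iy_i\ \longmapsto\ \tfrac12\Big\{\lambda_0(1+\sigma Y)+\sum_i\lambda_iy_i\Big\}.$$
The result is affine, so $Q$ is attainable at height $k-1$. An equal mixture with a block attaining $-\sum_{j<k}c_jY^j$ attains $c_kY^k/2$. ∎

The *record* of a group of visitors to a block consists of their paths and the rewards at the states on those paths.

**Lemma 3.** *For each $m\ge2$ there are a block of height at most $m-1$, an urn size $N$, and $c,\gamma_0>0$ with the following property. For $0<\gamma\le\gamma_0$ there are priors $\Pi_+$ and $\Pi_-$ on the signs under which the record of any $r\le m-1$ visitors has the same law, while $E_+g-E_-g\ge c\gamma^m$.*

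*Proof.* Take a block and a vector $\xi^*$ attaining $y_1\cdots y_m$. Let $\Lambda F$ be the coefficient of $y_1\cdots y_m$ in $F(\xi^*)$. Let $\mathcal V$ be the span of all products of at most $m-1$ factors chosen from the functions $\pi_l$ and $\pi_l\xi_l$. It contains the constants.

We have $\Lambda g=1$. We also have $\Lambda=0$ on $\mathcal V$, because a product of $m-1$ affine elements has degree below $m$. Finally, $\Lambda F=0$ if $F$ vanishes at zero to order greater than $m$.

Choose a basis $(F_i)$ of $\mathcal V+\mathbb Rg$ adapted to the filtration by order of vanishing at zero, as in de Boor and Ron (1990). The lowest-order Taylor parts of the $F_i$ are then linearly independent homogeneous polynomials, of degrees $d_i$.

Take $N\ge\max\{1,\max_i d_i\}$, and let $\Gamma$ be the product grid with coordinates $-1+2j/N$ for $0\le j\le N$. The lowest-order parts remain independent on $\Gamma$, and $\gamma^{-d_i}F_i(\gamma\,\cdot)$ converges to them as $\gamma\to0$. Hence, for small $\gamma$ and every $F=\sum_i\lambda_iF_i$,
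$$\max_{\gamma\Gamma}|F|\ \ge\ c\max_i|\lambda_i|\gamma^{d_i}\ \ge\ c'\gamma^m|\Lambda F|.$$
So the uniform distance on $\gamma\Gamma$ from $g$ to $\mathcal V$ is at least $c'\gamma^m$.

By finite-dimensional duality, some signed measure on $\gamma\Gamma$ of total variation norm one annihilates $\mathcal V$ and gives $g$ an integral of at least $c'\gamma^m$. Its positive and negative parts each have mass $1/2$. Double them to obtain two laws for $\xi$. Given $\xi$, arrange the signs uniformly within each urn, independently across urns.

Consider a record in which the visitors reach urns $l_1,\dots,l_r$. Its probability given $\xi$ is a constant times $\prod_i\pi_{l_i}(\xi)$ times the probability of the revealed signs. For urn $l$, the latter is a hypergeometric probability. It is a polynomial in $\xi_l$ whose degree is at most the number of visitors to that urn. The probability of the record therefore belongs to $\mathcal V$, and it has the same mean under both priors. ∎

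### D.2 From blocks to estimation

Set $\gamma=\min\{\gamma_0,1/2\}\,\eta$. Suppose that we have a block with $N_0$ states, height at most $T-2$ and $|g|\le\gamma$. Suppose that two priors on it give the same law to every record of fewer than $k$ visitors, where $k\ge2$, and that their means of $g$ differ by $\Delta\ge c\eta^m$. We derive the lower bound $c(n^{-1/2}+\eta^m\omega_k)$.

**The model.** Period 1 has $d$ equally likely states. At state $j$, action 1 has reward $\theta_j-\log|\mathcal A|$, and the other actions have reward $-\log|\mathcal A|$. Put
$$L=\lfloor(q-T-d)/N_0\rfloor,\qquad w=\min\{1,\ L^{1-1/k}/(10n)\}.$$
Action 1 at state 1 enters each of $L$ disjoint copies of the block with probability $w/L$. All other transitions from period 1 lead to a neutral chain. The model has at most $q$ states.

The pilot is the exact solution for $\gamma=0$. A path meets at most one urn, so the pilot's errors in values and log probabilities are at most $\gamma$ and $2\gamma\le\eta$. The first-period choices give Assumption 2 for $B$ large enough.

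**The parametric term.** In the model without blocks, the samples generated by $\theta_0=0$ and $\theta_0=(cn^{-1/2},0,\dots,0)$ have Kullback–Leibler divergence $O(c^2)$. Le Cam's two-point argument gives a lower bound of order $n^{-1/2}$.

If $L=0$, then $q$ is bounded and this bound suffices. Otherwise $L\ge cq$ and $w\ge c\omega_k$. We may therefore assume $L\ge1$ and $w\eta^m\ge C_2n^{-1/2}$, for a constant $C_2$ as large as we wish.

**The two hypotheses.** Draw the copies independently from one of the two priors. If their values are $g_1,\dots,g_L$, set
$$\theta_0=\Big(-\frac{\beta w}L\sum_jg_j,\ 0,\dots,0\Big).$$
All first-period choices are then uniform. The assignment of agents to copies is thus independent of the draws and of the hypothesis.

The probability that some copy receives $k$ or more agents is at most $L(nw/L)^k\le0.01$. Given any other assignment, the records from different copies are independent and have the same laws under both hypotheses. The two laws of the paths and observed rewards are therefore within $0.01$ in total variation.

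The two means of $\theta_{0,1}$ differ by $\beta w\Delta$. Since $L\ge nw$ and $w\le1$,
$$L\eta^{2m}\ge n(w\eta^m)^2\ge C_2^2.$$
By Chebyshev's inequality, $\theta_{0,1}$ is farther than $\beta w\Delta/4$ from its mean with probability at most $16\gamma^2/(L\Delta^2)$. This is at most $0.01$ when $C_2$ is large.

Given an estimator $\check\theta$, choose the hypothesis whose mean is nearer to $\check\theta_1$. The two error probabilities of this test sum to at least $0.99$. So under one hypothesis,
$$\Pr\{|\check\theta_1-\theta_{0,1}|\ge\beta w\Delta/4\}\ge0.485,$$
and the same holds for some model in its support. This proves the claimed bound for every estimator whose other inputs are the same across all the models drawn.

### D.3 Proof of Theorem 2

Apply Section D.2 with the block of Lemma 3 and $k=m$. Its height is at most $m-1\le T-2$. The pilot, initial distribution and transition law are the same for all draws, so the bound applies to informed estimators. ∎

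### D.4 Proof of Theorem 3

Take the block and the priors $\Pi_\pm$ of Lemma 3 with $m=2$. Form a larger block that enters it with probability $\zeta$, and otherwise enters a neutral state of its own. The larger block has value $\zeta g$. For $i=1,\dots,k$, let
$$\zeta_i=\frac i{k+1},\qquad \lambda_i=(-1)^{i-1}\binom{k-1}{i-1}\zeta_i^{-2}.$$
Under hypothesis $\pm$, choose $\zeta=\zeta_i$ with probability proportional to $|\lambda_i|$, and draw the signs from $\Pi_{\pm\operatorname{sgn}\lambda_i}$. The difference of the two priors is proportional to the product of $\Pi_+-\Pi_-$ and the signed measure with mass $\lambda_i$ at $\zeta_i$.

Consider a record of $r<k$ visitors, of whom $j$ enter the inner block. If $j\le1$, then $\Pi_+-\Pi_-$ annihilates its probability. If $j\ge2$, the difference of its probabilities contains the factor $\sum_i\lambda_i\zeta_i^j(1-\zeta_i)^{r-j}$. This is a $(k-1)$th difference of a polynomial of degree $r-2$, so it vanishes. The records therefore have the same law.

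On the other hand,
$$\sum_i\lambda_i\zeta_i=(k+1)\int_0^1(1-y)^{k-1}\,dy=\frac{k+1}k\ne0,$$
so the mean values differ by at least $c_k\gamma^2$.

The pilot does not depend on $\zeta$. Its values vanish after period 1, so $p\tilde V_\theta=0$ for every draw. Section D.2 therefore applies to local estimators, with $m=2$ and the given $k$. ∎

## References

Acharya, J., Orlitsky, A., Suresh, A. T. and Tyagi, H. (2017) Estimating Rényi entropy of discrete distributions, *IEEE Transactions on Information Theory*, 63.

Adusumilli, K. and Eckardt, D. (2019) Temporal-difference estimation of dynamic discrete choice models, arXiv:1912.09509.

Aguirregabiria, V. and Mira, P. (2002) Swapping the nested fixed point algorithm, *Econometrica*, 70.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023) The fundamental limits of structure-agnostic functional estimation, preprint.

Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K. and Robins, J. M. (2022) Locally robust semiparametric estimation, *Econometrica*, 90.

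de Boor, C. and Ron, A. (1990) On multivariate polynomial interpolation, *Constructive Approximation*, 6.

Deaner, B. (2020) Approximation-robust inference in dynamic discrete choice, arXiv:2010.11482.

*Higher-Order Deep Debiasing for Nonlinear Functionals of Regression* (2026), arXiv:2612.28523.

Imaizumi, M. (2015) An approximation method for discrete Markov decision models with a large state space, arXiv:1506.06722.

Keane, M. P. and Wolpin, K. I. (1994) The solution and estimation of discrete choice dynamic programming models by simulation and interpolation, *Review of Economics and Statistics*, 76.

Nachum, O., Norouzi, M., Xu, K. and Schuurmans, D. (2017) Bridging the gap between value and policy based reinforcement learning, *NeurIPS*.

Rawat, P. and Rust, J. (2026) Dynamic discrete choice and inverse reinforcement learning, arXiv:2608.24362.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections*, 2.

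Rust, J. (1987) Optimal replacement of GMC bus engines, *Econometrica*, 55.

Shi, C., Wan, R., Chernozhukov, V. and Song, R. (2021) Deeply-debiased off-policy interval estimation, *ICML*.

Sutton, R. S. (1988) Learning to predict by the methods of temporal differences, *Machine Learning*, 3.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer.

van der Laan, L., Bibaut, A. and Kallus, N. (2025) Efficient inference for inverse reinforcement learning and dynamic discrete choice models, arXiv:2512.24407.

van der Vaart, A. W. (2000) *Asymptotic Statistics*, Cambridge University Press.

Wu, Y. and Yang, P. (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024) Causal inference with high-dimensional discrete covariates, arXiv:2405.00118.
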